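# Consensus Loss in Noisy Distributed Gradient Descent with Nearly Identical Agents — A Sharp Saddle-Counting Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy distributed gradient descent (**NDGD**) escapes saddle points and keeps consensus when its step-size is small relative to the spectral gap. This paper determines what remains true for larger steps, $1-\lambda_2<\alpha L\le\lambda_{\min}(\mathbf W)$. We fix a smooth coercive strict-saddle objective with finitely many stationary points, and let the noise level $\sigma$ and the gradient disagreement $D$ tend to zero. If gradient descent can visit at most $r$ saddles in succession, **NDGD** keeps consensus and approaches a common local minimizer except with probability $(D+\sigma)^{\kappa-o(1)}\sigma^{-r}$, where $\kappa=\ln(1+\alpha L)/\ln(\lambda_2+\alpha L)$. An example in dimension $n\ge r$ shows that both exponents are sharp on every network. When $r>\kappa$, arbitrarily small noise can separate agents with identical objectives and identical starting points. On networks made of two balanced blocks, the separation lasts exponentially long.

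## I. Introduction

In distributed optimization, $m\ge2$ agents cooperate over a network to minimize

$$f(\mathbf x)=\sum_{i=1}^m f_i(\mathbf x),\qquad \mathbf x\in\mathbb R^n,$$

where agent $i$ knows only the smooth, possibly non-convex function $f_i$. Qin, Cantoni and Pu [1], [2] add independent Gaussian perturbations to distributed gradient descent (**DGD**) [3]. This gives the **NDGD** iteration

$$\hat{\mathbf x}_i^{k+1}=\sum_{j=1}^m w_{ij}\hat{\mathbf x}_j^k-\alpha\big(\nabla f_i(\hat{\mathbf x}_i^k)+\mathbf n_i^k\big),\qquad \mathbf n_i^k\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n).\tag{1}$$

They prove that, under regularity conditions, the agents remain close to one another and approach a local minimizer of $f$.

Let $L$ be the gradient Lipschitz constant and $\lambda_2$ the second-largest eigenvalue of the mixing matrix $\mathbf W$. The descent argument in [1] needs only $\alpha L\le\lambda_{\min}(\mathbf W)$. The consensus bound [1, Lemma III.1], on which both main theorems of [1] rest, also needs

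$$\lambda_2+\alpha L<1.\tag{2}$$

On a ring with fixed weights, (2) forces $\alpha L=O(m^{-2})$.

One might expect (2) to be unnecessary when the agents hold nearly the same objective and the noise is small. Without noise, identical agents that start together stay together at any step-size. However, reducing the noise also lengthens the stay near each saddle point, and this gives the disagreement more time to grow. We determine the outcome of this competition.

### A. Main contributions

Suppose that $1-\lambda_2<\alpha L\le\lambda_{\min}(\mathbf W)$, and put

$$\kappa=\frac{\ln(1+\alpha L)}{\ln(\lambda_2+\alpha L)}>1.\tag{3}$$

Let $D$ bound the gradient disagreement, and let $r\ge1$ bound the number of saddles that centralized gradient descent can visit in succession. The following statements hold under Assumptions 2.1–2.3, for fixed $f$, as $D,\sigma\to0$.

- **NDGD** keeps consensus and approaches a common local minimizer in $O(\ln(1/\sigma))$ iterations, except with probability $O((D+\sigma)^q\sigma^{-r})$ for any $0<q<\kappa$ (Theorem 3.1).
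- On every network, an example in dimension $n\ge r$ loses consensus with a matching probability. On two-block networks, its agents then stay apart, and away from all local minimizers, for $\exp(\Omega(\sigma^{-2}))$ iterations (Theorem 3.2).
- For identical agents and $n\ge r$, condition (2) can therefore be relaxed to
$$(\lambda_2+\alpha L)^r<1+\alpha L,\tag{4}$$
and the guarantee fails under the strict reverse inequality. For non-identical agents, too little noise is also harmful: under (4), the best power-law choice is $\sigma=D$ (Corollary 3.1).

A non-asymptotic bound complements these results. Even at a single saddle, consensus can require noise that is exponentially small in $\ln(1+\alpha L)/\ln(1/\lambda_2)$ (Proposition 3.1).

### B. Related work

Constant step-size **DGD** for non-convex problems is analyzed in [4]. The second-order guarantees for the original objective in [1], [2], [5], [6] take the step-size sufficiently small for the given network, and [7] uses diminishing steps. These results allow substantial heterogeneity. Ours require small heterogeneity, but cover step-sizes for which the disagreement dynamics is unstable. For agents with the same objective, [8] goes beyond the spectral gap in convex problems, and [9] studies the effect of disagreement on the flatness of the solution.

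Several ideas used here come from dynamical systems. The decomposition into network modes is that of Pecora and Carroll [10]. Bursts of desynchronization caused by small noise near transversally unstable orbits are known as bubbling [11]. The competition between curvature and spectral gap appears for rings of double wells in [12]. That weakly coupled regions can leave an unstable state in different directions goes back to Kibble [13].

The closest quantitative results concern small-noise diffusions. Logarithmic exit times from saddles are due to Kifer [14], and polynomially rare transitions along chains of saddles are studied in [15]. Our exponent $\kappa-1$ for $r=1$, $D=0$ is the discrete analogue of the exponent for exit along a weaker unstable direction in [16]. The contribution here is the sharp dependence on $r$ and $D$. It requires an objective that passes the disagreement from one saddle to the next while resetting the network average.

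Lemma 3.2 adapts the thin stuck-region argument of Jin et al. [17]. The example releases coordinates one at a time, as in Du et al. [18].

### C. Paper Organization

Section II gives the setting. Section III states the supporting lemmas and derives the main results, and Section IV supplies the remaining proofs. Section V evaluates the bounds on two networks, and Section VI concludes.

### D. Notation

Norms are Euclidean or spectral, and $\mathbf e_j$ is the $j$-th coordinate vector. The stacked iterate and noise are $\hat{\mathbf x}^k$ and $\mathbf n^k$. Their averages over agents are $\bar{\mathbf x}^k$ and $\bar{\mathbf n}^k$. We write

$$\mathbf d^k=\hat{\mathbf x}^k-\mathbf 1_m\otimes\bar{\mathbf x}^k,\qquad \hat{\mathbf W}=\mathbf W\otimes\mathbf I_n,\qquad g=1-\lambda_2,$$

$$\ell=\ln(1/\sigma),\qquad \Delta=D+\sigma\ell .$$

The letter $C$ denotes positive constants that do not depend on $\sigma$ or $D$.

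## II. Assumptions and Preliminary Results

### A. Definitions and Assumptions

**Assumption 2.1 (Network and algorithm).** The matrix $\mathbf W$ is symmetric, stochastic and positive definite, and its eigenvalue $1$ is simple. The step-size satisfies $0<\alpha L\le\lambda_{\min}(\mathbf W)$. The perturbations $\mathbf n_i^k$, $k\ge0$, are independent. All agents start at the same point $\mathbf x^0$.

**Assumption 2.2 (Local objectives).** Each $f_i$ has an $L$-Lipschitz gradient and an $L_H$-Lipschitz Hessian. Moreover, $\|\nabla f_i(\mathbf x)-\nabla f_j(\mathbf x)\|\le D$ for all $i,j,\mathbf x$.

**Assumption 2.3 (Landscape).** The function $h=f/m$ and its gradient norm are coercive. There are finitely many stationary points. Each is either a *local minimizer*, with $\nabla^2h\succ0$, or a *saddle*, with $\lambda_{\min}(\nabla^2h)<0$.

Let $G(\mathbf x)=\mathbf x-\alpha\nabla h(\mathbf x)$ be the centralized gradient map.

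**Definition 2.1 (Saddle depth).** A *chain* is a sequence of distinct stationary points $\mathbf s_1,\dots,\mathbf s_p$ such that:

1. the forward orbit of $\mathbf x^0$ under $G$ converges to $\mathbf s_1$;
2. for each $j<p$, some two-sided orbit of $G$ converges to $\mathbf s_j$ in the past and to $\mathbf s_{j+1}$ in the future.

The *saddle depth* of $(h,\mathbf x^0)$ is the largest number of saddles in a chain.

Since $h$ decreases strictly along a chain, the depth is at most the number of distinct values of $h$ at saddles.

**Definition 2.2 (Two-block network).** Fix a unit eigenvector $\boldsymbol\phi$ of $\mathbf W$ for $\lambda_2$. The network is *two-block* if $\lambda_2$ is simple and all entries of $\boldsymbol\phi$ equal $\pm1/\sqrt m$.

Every network with two agents is two-block. So are two copies of a connected network joined by a perfect matching of small uniform weight, taken from the self-weights.

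### B. Average and Disagreement Dynamics

**Lemma 2.1.** Under Assumptions 2.1 and 2.2,

$$\|\bar{\mathbf x}^{k+1}-G(\bar{\mathbf x}^k)\|\le\alpha\big(L\|\mathbf d^k\|+D+\|\mathbf n^k\|\big).\tag{5}$$

If $\nabla^2h\succeq-\gamma\mathbf I_n$ on the convex hull of the agents' positions at time $k$, then

$$\|\mathbf d^{k+1}\|\le(\lambda_2+\alpha\gamma)\|\mathbf d^k\|+\alpha\big(\sqrt mD+\|\mathbf n^k\|\big).\tag{6}$$

Finally, $\|\nabla^2f_i-\nabla^2h\|\le(2+L_H)\sqrt D$ everywhere.

*Proof.* Write $\nabla f_i(\hat{\mathbf x}_i^k)=\nabla h(\bar{\mathbf x}^k)+\mathbf H_i\mathbf d_i^k+\boldsymbol\xi_i$. Here $\mathbf H_i$ is the average of $\nabla^2h$ over the segment from $\bar{\mathbf x}^k$ to $\hat{\mathbf x}_i^k$, and $\|\boldsymbol\xi_i\|\le D$. Averaging (1) gives (5).

The compression of the symmetric matrix $\hat{\mathbf W}-\alpha\bigoplus_i\mathbf H_i$ to the zero-average subspace has spectrum in $[0,\lambda_2+\alpha\gamma]$. Projecting (1) on this subspace gives (6).

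For a unit vector $\mathbf v$ and $t>0$, Taylor's formula gives $t\|\nabla^2(f_i-h)\mathbf v\|\le2D+L_Ht^2$. Take $t=\sqrt D$; the case $D=0$ is immediate. ∎

## III. Main Results

The first lemma says that an approximate gradient trajectory spends all but a bounded time near at most $r$ saddles before it reaches a minimizer. Its proof is in Section IV-A.

**Lemma 3.1.** Let Assumptions 2.1–2.3 hold with saddle depth at most $r$. For every sufficiently small $\rho>0$ there are $\delta>0$ and $N$ with the following property. Suppose that $\mathbf y^0=\mathbf x^0,\dots,\mathbf y^{T-1}$ satisfy $\|\mathbf y^{k+1}-G(\mathbf y^k)\|\le\delta$, and that none is within $\rho$ of a local minimizer. Then all but at most $N$ indices are covered by at most $r$ disjoint intervals, on each of which $\mathbf y^k$ stays within $\rho$ of one saddle.

The second lemma bounds the length of a stay. For a saddle $\mathbf s$, put $\gamma_{\mathbf s}=-\lambda_{\min}(\nabla^2h(\mathbf s))$ and $\mathcal B_{\mathbf s}=\{\hat{\mathbf x}:\max_i\|\hat{\mathbf x}_i-\mathbf s\|\le2\rho\}$. The proof is in Section IV-B.

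**Lemma 3.2.** Let Assumptions 2.1–2.3 hold, and let $1<a_{\mathbf s}<1+\alpha\gamma_{\mathbf s}$. If $\rho$ and $D$ are sufficiently small, then for all $k\ge0$ and $t\ge1$,

$$\mathbb P\big[\hat{\mathbf x}^{k+1},\dots,\hat{\mathbf x}^{k+t}\in\mathcal B_{\mathbf s}\ \big|\ \hat{\mathbf x}^0,\dots,\hat{\mathbf x}^k\big]\le C\sigma^{-1}a_{\mathbf s}^{-t}.$$

**Theorem 3.1.** Let Assumptions 2.1–2.3 hold with $\alpha L>1-\lambda_2$ and saddle depth at most $r$, where $r\ge1$. Fix $0<q<\kappa$ and $\epsilon>0$. There is a constant $C$, depending only on $h,\mathbf x^0,\mathbf W,\alpha,L,L_H,r,q,\epsilon$, such that for all $D\ge0$ and $0<\sigma\le1/2$, with probability at least

$$1-C\,\frac{(D+\sigma)^q}{\sigma^r},\tag{7}$$

both of the following hold:

1. $\|\mathbf d^k\|\le\epsilon$ for all $k\le\exp(\ell^{3/2})$;
2. there is a local minimizer $\mathbf x^\star$ of $f$ such that $\|\hat{\mathbf x}_i^k-\mathbf x^\star\|\le C(D+\sigma\ell)$ for all $i$ and all $C\ell\le k\le\exp(\ell^{3/2})$.

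*Proof.* We may assume that $D+\sigma$ is small and that $(D+\sigma)^q\le\sigma$. Otherwise (7) is vacuous for large $C$.

*Choice of constants.* Fix $q'$ with $\max\{1,q\}<q'<\kappa$. The function $\gamma\mapsto(\lambda_2+\alpha\gamma)^{q'}-(1+\alpha\gamma)$ is convex and negative at $0$ and $L$, so it is negative on $[0,L]$. For each saddle we can therefore choose

$$b_{\mathbf s}>\max\{1,\lambda_2+\alpha\gamma_{\mathbf s}\}\quad\text{with}\quad a_{\mathbf s}:=b_{\mathbf s}^{q'}<1+\alpha\gamma_{\mathbf s}.$$

Take $\rho$ so small that Lemmas 3.1 and 3.2 apply and $\lambda_2+\alpha(\gamma_{\mathbf s}+2L_H\rho)\le b_{\mathbf s}$ for every saddle. Require also that $\nabla^2h\succeq\mu\mathbf I_n$, for some $\mu>0$, within $(\sqrt m+1)\rho$ of every local minimizer. With $\delta,N$ from Lemma 3.1, decrease $\epsilon$ so that $\epsilon\le\rho$ and $\alpha L\epsilon\le\delta/2$.

Let $\mathcal N$ be the event that $\|\mathbf n^k\|\le\sigma\ell$ for all $k\le\exp(\ell^{3/2})$. The Gaussian bound

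$$\mathbb P[\|\mathbf n^k\|>\sigma t]\le2^{mn/2}e^{-t^2/4}\tag{8}$$

shows that $\mathcal N$ fails with probability at most $C\sigma^q$.

*Passage through the saddles.* Let $T$ be the first time at which $\|\mathbf d^T\|>\epsilon$ or $\bar{\mathbf x}^T$ is within $\rho$ of a local minimizer. Let $T_0=\lceil C_0\ell\rceil$, where $C_0\ge1$ satisfies $a_{\mathbf s}^{C_0}\ge e^{q'}$ for all saddles. Put $T'=\min\{T,T_0\}$.

On $\mathcal N$, inequality (5) shows that Lemma 3.1 applies to $\bar{\mathbf x}^0,\dots,\bar{\mathbf x}^{T'-1}$. We obtain at most $r$ disjoint intervals $[k_j,k_j+t_j]$ on which $\hat{\mathbf x}^k\in\mathcal B_{\mathbf s_j}$. The factor in (6) is at most $b_{\mathbf s_j}$ on the $j$-th interval, and at most $2$ at all times. Since $\mathbf d^0=\mathbf 0$,

$$\|\mathbf d^{T'}\|\le T_0\,\alpha\sqrt m\,\Delta\,2^{N+r}\prod_jb_{\mathbf s_j}^{t_j}.$$

Consequently, $\|\mathbf d^{T'}\|>\epsilon$ implies

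$$\prod_ja_{\mathbf s_j}^{-t_j}\le C(\Delta\ell)^{q'}.\tag{9}$$

If $T>T_0$, then $\sum_jt_j\ge T_0-N-r$. The product in (9) is then at most $C\sigma^{q'}$, so (9) holds again.

Fix a list of saddles and intervals that satisfies (9). By Lemma 3.2 and successive conditioning, the iterates follow this list with probability at most $C\sigma^{-r}(\Delta\ell)^{q'}$. There are at most $C\ell^{2r}$ lists. Their total probability is at most

$$C\ell^{2r+2q'}(D+\sigma)^{q'}\sigma^{-r}\le C(D+\sigma)^q\sigma^{-r},$$

where we used $D+\sigma\le\sigma^{1/q}$.

*Convergence.* On the rest of $\mathcal N$, we have $T\le T_0$, $\|\mathbf d^T\|\le\epsilon$, and $\|\bar{\mathbf x}^T-\mathbf x^\star\|\le\rho$ for a local minimizer $\mathbf x^\star$. Put $E_k=\|\hat{\mathbf x}^k-\mathbf 1_m\otimes\mathbf x^\star\|$, so that $E_T\le(\sqrt m+1)\rho$. While $E_k$ obeys this bound, expansion of $\nabla h$ about $\mathbf x^\star$ and (6) give

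$$E_{k+1}\le(1-\alpha\mu)E_k+\alpha\sqrt m\,\Delta,\qquad \|\mathbf d^{k+1}\|\le\lambda_2\|\mathbf d^k\|+\alpha\sqrt m\,\Delta .$$

Since $\Delta$ is small, the bounds $E_k\le(\sqrt m+1)\rho$ and $\|\mathbf d^k\|\le\epsilon$ persist. After $\ell/(\alpha\mu)$ further steps, $E_k\le C\Delta$. ∎

**Remark 1.** The exponents have a simple interpretation. A saddle of curvature $-L$ holds the average for about $\ell/\ln(1+\alpha L)$ steps. During this time the disagreement can grow by the factor $\sigma^{-1/\kappa}$. For these factors to multiply over several saddles, the disagreement must enter the next unstable direction while the average does not. The following construction achieves this with one objective shared by all agents.

Fix $1\le r\le n$ and $\gamma\in(g/\alpha,L)$, and put

$$a=1+\alpha\gamma,\qquad b=\lambda_2+\alpha\gamma,\qquad c=1-\alpha\gamma,\qquad \kappa_\gamma=\frac{\ln a}{\ln b}.$$

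Thus $0<c<1<b<a<2$. Call $a^{-2}$, $a^{-1}$ and $1$ the *breakpoints*. For small $\vartheta>0$, choose even $C^\infty$ functions $\psi,\chi,u$ with the following properties on $[0,\infty)$.

- The function $\psi$ satisfies $\psi(t)=t^2$ on $[0,1-\vartheta]$, $\psi'=2$ on $[1+\vartheta,3]$, and $\psi'=0$ for large $t$. Also $0\le\psi''\le2$ on $[0,3]$, and $-\frac{L-\gamma}{2\gamma}\le\psi''\le0$ on $[3,\infty)$.
- The function $\chi$ takes values in $[0,1]$. It equals $0$ on $[0,1-\vartheta]$ and $1$ on $[1+\vartheta,\infty)$.
- At distance at least $\vartheta$ from the breakpoints, $u$ equals $a$ on $(a^{-2},a^{-1})$, equals $-c$ on $(a^{-1},1)$, and vanishes elsewhere.

Such functions are obtained by mollifying piecewise polynomials. Let $\zeta$ be smooth and compactly supported, with $\zeta(t)=t$ on $[-1,1]$. For small $\omega>0$, define scales $R_j=\omega^{j-1}$ and scaled coordinates $t_j=x_j/R_j$. With the convention $\chi(t_0)=1$, set

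$$h(\mathbf x)=\frac\gamma2\|\mathbf x\|^2-\gamma\sum_{j=1}^rR_j^2\,\chi(t_{j-1})\psi(t_j)-\frac{\omega^2}{\alpha}\sum_{j=1}^{r-1}R_jR_{j+1}\,t_ju(t_j)\zeta(t_{j+1}),\tag{10}$$

$$f_i(\mathbf x)=h(\mathbf x)-\tfrac12D\phi_ix_1.\tag{11}$$

The first sum releases the coordinates one after another. The second transfers the disagreement between them. The next two lemmas are proved in Sections IV-C and IV-D.

**Lemma 3.3.** For small $\vartheta$ and then sufficiently small $\omega$, the functions (10)–(11) satisfy Assumptions 2.2 and 2.3, with $L_H$ independent of $D$. The saddle depth of $(h,\mathbf 0)$ is at most $r$. Every local minimizer has $|t_r|=2$.

**Lemma 3.4.** Let Assumption 2.1 hold with $\mathbf x^0=\mathbf 0$. Let $\eta\in(0,1)$ and $\nu\in(0,1]$, with $\nu\kappa_\gamma>r-1$ and $\nu\kappa_\gamma\ne r$. Take $\vartheta$ and then $\omega$ sufficiently small, and put $\epsilon_0=\vartheta R_r/2$. Suppose that $D+\sigma=\sigma^{\nu+o(1)}$ as $\sigma\to0$.

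For all small $\sigma$ there is an event of probability at least $1-\eta$ if $\nu\kappa_\gamma<r$, and at least $\sigma^{\nu\kappa_\gamma-r+\eta/2}$ otherwise, on which **NDGD** applied to (11) satisfies:

1. $\|\mathbf n^k\|\le\sigma(\ell+k)$ for all $k$.
2. $\|\mathbf d^k\|\ge\epsilon_0/4$ for some $k\le C\ell$.
3. If $\lambda_2$ is simple, the following holds at some time $k^*\le C\ell$. For each $j<r$, the agents' coordinates $t_j$ have a common sign and moduli in $[1+\vartheta,3]$. The vector of their coordinates $x_r$ is $z\boldsymbol\phi+o(1)$, where $\epsilon_0/4\le|z|\le\epsilon_0/2$.

**Theorem 3.2.** Let Assumption 2.1 hold with $\alpha L>1-\lambda_2$ and $\mathbf x^0=\mathbf 0$. Fix $1\le r\le n$, $\nu\in(0,1]$ and $\eta\in(0,1)$. There are a function $h$ of saddle depth at most $r$ and constants $\epsilon,C>0$, all independent of $\sigma$ and $D$, with the following properties.

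The objectives (11) satisfy Assumptions 2.2 and 2.3. If $D+\sigma=\sigma^{\nu+o(1)}$, then for all small $\sigma$,

$$\mathbb P\Big[\max_{k\le C\ell}\|\mathbf d^k\|>\epsilon\Big]\ \ge\ \begin{cases}1-\eta,&\nu\kappa<r,\\[2pt] \sigma^{\nu\kappa-r+\eta},&\nu\kappa\ge r.\end{cases}\tag{12}$$

If the network is two-block, the same lower bound holds for the following event: for all $C\ell\le k\le\exp(1/(C\sigma^2))$, we have $\|\mathbf d^k\|>\epsilon$ and every agent is farther than $\epsilon$ from every local minimizer of $f$.

The case $\nu=1$ includes identical agents, $D=0$.

*Proof.* The convex function $\gamma\mapsto(\lambda_2+\alpha\gamma)^\kappa-(1+\alpha\gamma)$ is negative at $0$ and zero at $L$. Hence $\kappa_\gamma>\kappa$. Also $\kappa_\gamma\to\kappa$ as $\gamma\uparrow L$.

Choose $\gamma$ so that $\nu\kappa_\gamma$ is not an integer and $\nu\kappa_\gamma<\nu\kappa+\eta/2$. If $\nu\kappa<r$, require also that $\nu\kappa_\gamma<r$, and replace $r$ by $\lceil\nu\kappa_\gamma\rceil\le r$ in the construction. Lemmas 3.3 and 3.4 now give (12) for any $\epsilon<\epsilon_0/4$.

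Suppose that the network is two-block, and continue from time $k^*$. For $j<r$, assume by symmetry that the common sign of the coordinates $t_j$ is positive. While all these coordinates lie in $[1+\vartheta,3]$, their updates do not involve $x_r$. Apart from the noise and an $O(D)$ term, agent $i$ updates its scaled coordinate by

$$t_{i,j}\mapsto\sum_lw_{il}t_{l,j}-\alpha\gamma\,t_{i,j}+2\alpha\gamma .$$

Since $w_{ii}\ge\lambda_{\min}(\mathbf W)>\alpha\gamma$, this is a convex combination of the agents' values and the number $2$, with weight $\alpha\gamma$ on the latter. The interval $[1+\vartheta,3]$ is therefore preserved as long as the noise and $D$ stay below a fixed constant.

During this time, the vector $\mathbf t\in\mathbb R^m$ of the agents' coordinates $t_r$ follows

$$\mathbf t\mapsto(\mathbf W-\alpha\gamma\mathbf I_m)\mathbf t+\alpha\gamma\,\psi'(\mathbf t),\tag{13}$$

again up to the noise and $O(D)$, with $\psi'$ applied entrywise. Let $\mathbf p=\operatorname{sign}(z)\sqrt m\,\boldsymbol\phi\in\{\pm1\}^m$. Because $\psi'$ is odd, (13) maps $\theta\mathbf p$ to $\Phi(\theta)\mathbf p$, where

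$$\Phi(\theta)=(\lambda_2-\alpha\gamma)\theta+\alpha\gamma\psi'(\theta).$$

The function $\Phi$ is increasing on $[0,3]$. Put $\theta^*=2\alpha\gamma/(\alpha\gamma+g)\in(1,2)$, and take $\vartheta$ so small that $1+\vartheta<(1-\vartheta)\theta^*$. Then $\Phi(\theta)>\theta$ on $(0,\theta^*)$ and $\Phi(\theta^*)=\theta^*$. The iterates of $\Phi$ thus converge to $\theta^*$, uniformly on compact subsets of $(0,\theta^*]$.

At time $k^*$ we have $\mathbf t=\theta\mathbf p+o(1)$, with $\theta$ in a fixed compact subset of $(0,1)$. Fix

$$0<\delta_1<\min\{\theta^*-1-\vartheta,\ (2-\theta^*)/2\}.$$

By continuity and part 1 of Lemma 3.4, $\|\mathbf t-\theta^*\mathbf p\|\le\delta_1$ after a bounded number of further steps. On this ball, (13) is an affine contraction with factor $c$. Hence $\mathbf t$ stays in the ball while the noise and $D$ are below a fixed constant.

By (8), for large $C$, the noise stays below that constant up to time $\exp(1/(C\sigma^2))$, except with probability $\exp(-\Omega(\sigma^{-2}))$. This loss is absorbed by starting with $\eta/2$ in place of $\eta$. In the ball, half of the agents have $t_r>1$, half have $t_r<-1$, and all have $|t_r|\le1+\theta^*/2<2$. The claim follows for small $\epsilon$. ∎

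**Remark 2.** In the trapped state, $\bar{\mathbf x}^{k+1}-\mathbf s=c(\bar{\mathbf x}^k-\mathbf s)-\alpha\bar{\mathbf n}^k$, where $\mathbf s=(\pm2R_1,\dots,\pm2R_{r-1},0,\dots,0)$. The network average is thus attracted to a saddle of $f$.

**Remark 3.** For small $D$, the example also satisfies the local regularity assumption of [1]. A nearly consensual point with small aggregate gradient and no significant negative curvature is close to some $\mathbf 1_m\otimes\mathbf x^\star$. Near $\mathbf x^\star$, every $f_i$ has Hessian $\gamma\mathbf I_n$. For every step-size, **DGD** therefore has a fixed point within $D/(2\gamma)$ of $\mathbf 1_m\otimes\mathbf x^\star$.

Say that **NDGD** *succeeds* if conclusions 1 and 2 of Theorem 3.1 hold.

**Corollary 3.1.** Let $\alpha L>1-\lambda_2$ and $n\ge r\ge1$. Consider problems satisfying Assumptions 2.1–2.3 with saddle depth at most $r$.

1. Let $D=0$. Under (4), **NDGD** succeeds on each such problem with probability tending to one as $\sigma\to0$. Under the strict reverse inequality, there is a problem and a tolerance $\epsilon>0$ for which it fails with probability at least $0.99$ for every sufficiently small $\sigma>0$.
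2. Let $\sigma=D^\beta$ with $\beta>0$ and $D\to0$. The infimum, over these problems and over $\epsilon>0$, of the exponent of $D$ in the failure probability is
$$\max\{0,\ \kappa\min\{1,\beta\}-r\beta\}.$$
Under (4), it is largest at $\beta=1$ and vanishes for $\beta\ge\kappa/r$.

*Proof.* Condition (4) is equivalent to $\kappa>r$. Apply Theorems 3.1 and 3.2, with $\nu=1$ in part 1 and $\nu=\min\{1,1/\beta\}$ in part 2. ∎

**Remark 4.** For $r\ge2$, Bernoulli's inequality shows that (4) is strictly reversed once $\alpha L\ge\frac r{r-1}(1-\lambda_2)$. Two successive saddles in the plane therefore suffice when $\alpha L\ge2(1-\lambda_2)$. With $D=0$, the independence of the perturbations causes this failure: shared noise would preserve consensus exactly.

For $r=1$, condition (4) always holds, but the noise may have to be extremely small. The next bound has explicit constants and is proved in Section IV-E.

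**Proposition 3.1.** Let Assumption 2.1 hold with $n=1$ and $x^0=0$. Suppose that every $f_i$ equals $-Lx^2/2$ on $[-2,2]$, and let $0<\epsilon<1/8$. Suppose that, with probability at least $3/4$, all agents stay within $\epsilon$ of their average up to and including the first time at which $|\bar x^k|\ge1$. Then

$$\alpha\sigma\le8\sqrt m\,(8\epsilon)^{\ln(1+\alpha L)/\ln(1/\lambda_2)}.$$

## IV. Proofs

### A. Proof of Lemma 3.1

Let $\mathcal V$ be the finite set of stationary values of $h$. Take $\rho$ so small that distinct stationary points are more than $4\rho$ apart, and distinct stationary values are more than $L\rho^2$ apart. By Assumption 2.3, $\|\nabla h\|\ge g_0>0$ at all points farther than $\rho$ from the stationary set.

Choose $\varsigma>0$ with $\varsigma<L\rho^2/2$ and $3\varsigma<\alpha g_0^2/2$. The *bands* $[v-\varsigma,v+\varsigma]$, $v\in\mathcal V$, are then disjoint. There is $g_1>0$ such that $\|\nabla h(\mathbf y)\|\ge g_1$ whenever $\operatorname{dist}(h(\mathbf y),\mathcal V)\ge\varsigma/2$. Let $\delta\le\rho$ satisfy $\delta^2/(2\alpha)\le\min\{\varsigma/2,\alpha g_1^2/4\}$. Since $\alpha L\le1$, smoothness gives

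$$h(\mathbf y^{k+1})\le h(\mathbf y^k)-\frac\alpha2\|\nabla h(\mathbf y^k)\|^2+\frac{\delta^2}{2\alpha}.\tag{14}$$

*One interval for each stationary value.* If $\operatorname{dist}(h(\mathbf y^k),\mathcal V)\ge\varsigma/2$, the value drops by at least $\alpha g_1^2/4$. Otherwise it rises by at most $\varsigma/2$, so it cannot leave its band upwards. This has three consequences:

- the sequence stays in a fixed compact set;
- the indices belonging to any one band form an interval;
- a bounded number of indices belong to no band.

If $k$ and $k+1$ both belong to the band of $v$, then (14) gives $\|\nabla h(\mathbf y^k)\|<g_0$. So $\mathbf y^k$ is within $\rho$ of a stationary point. This point is a saddle by hypothesis, and its value is $v$ by the choice of $\rho$ and $\varsigma$. The next step has length at most $2\rho$, so consecutive such indices give the same saddle.

Delete the last index of each band. We obtain intervals $I_v$, each empty or spent near one saddle of value $v$, which cover all but a bounded number of indices.

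*At most $r$ long intervals.* Suppose that no pair $(\delta,N)$ works, and take counterexamples with $\delta\to0$ and $N\to\infty$. Along a subsequence, each $|I_v|$ either stays bounded or tends to infinity, and in the latter case its saddle is fixed. More than $r$ lengths tend to infinity, since otherwise the conclusion would hold for large $N$. List the corresponding saddles in time order as $\mathbf s_1,\dots,\mathbf s_p$.

The time between consecutive long intervals is bounded. Shift time to the end of the $j$-th long interval, $j<p$, and pass to a diagonal subsequence. The limit is a bounded two-sided orbit of $G$. It lies within $\rho$ of $\mathbf s_j$ in the distant past and within $\rho$ of $\mathbf s_{j+1}$ in the distant future. By (14) with $\delta=0$, its squared gradient norms are summable. It therefore converges to these two saddles.

In the same way, the orbit of $\mathbf x^0$ converges to $\mathbf s_1$. This is a chain with $p>r$ saddles, a contradiction. ∎

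### B. Proof of Lemma 3.2

The matrix $\mathbf A=\hat{\mathbf W}-\alpha\mathbf I_m\otimes\nabla^2h(\mathbf s)$ is positive semidefinite, with largest eigenvalue $a_0=1+\alpha\gamma_{\mathbf s}$. Let $\mathcal U$ be the corresponding eigenspace, and let $a_1<a_0$ be the next distinct eigenvalue.

Consider two trajectories in the convex set $\mathcal B_{\mathbf s}$ that receive the same noise. By Lemma 2.1, each step multiplies their difference $\mathbf v$ by a matrix within

$$\theta=\alpha\big(2L_H\rho+(2+L_H)\sqrt D\big)$$

of $\mathbf A$. Take $\rho$ and $D$ so small that $4\theta\le a_0-a_1$ and $a_0-2\theta\ge a_{\mathbf s}$.

Split $\mathbf v=\mathbf v_{\mathcal U}+\mathbf v_\perp$ orthogonally. If $\|\mathbf v_\perp\|\le\|\mathbf v_{\mathcal U}\|$, the next difference $\mathbf v^+$ satisfies

$$\|\mathbf v_{\mathcal U}^+\|\ge(a_0-2\theta)\|\mathbf v_{\mathcal U}\|,\qquad \|\mathbf v_\perp^+\|\le(a_1+2\theta)\|\mathbf v_{\mathcal U}\|.$$

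The inequality $\|\mathbf v_\perp\|\le\|\mathbf v_{\mathcal U}\|$ therefore persists, and $\|\mathbf v_{\mathcal U}\|$ grows by a factor of at least $a_{\mathbf s}$ per step.

Condition on all the noise except the component of $\mathbf n^k$ along one unit vector of $\mathcal U$. Suppose that two values $\xi,\xi'$ of this component both keep the next $t$ iterates in $\mathcal B_{\mathbf s}$. Then

$$\alpha|\xi-\xi'|\,a_{\mathbf s}^{t-1}\le\operatorname{diam}\mathcal B_{\mathbf s}=4\sqrt m\,\rho .$$

Such values lie in an interval of length $Ca_{\mathbf s}^{-t}$. The component has density at most $1/\sigma$, which proves the lemma. ∎

### C. Proof of Lemma 3.3

The function $h-\frac\gamma2\|\cdot\|^2$ is bounded and has bounded derivatives of every order. This gives coercivity of $h$ and $\|\nabla h\|$, and a Lipschitz Hessian.

For fixed $\vartheta$, the Hessian differs by $O(\omega)$, uniformly in $\mathbf x$, from a diagonal matrix. The diagonal entries are $\gamma(1-\chi(t_{j-1})\psi''(t_j))$ for $j\le r$, and $\gamma$ for $j>r$. They lie in $[-\gamma,(L+\gamma)/2]$, so $\|\nabla^2h\|\le L$ for small $\omega$. Since $\sum_i\phi_i=0$ and $|\phi_i|\le1$, the functions (11) average to $h$ and have gradient disagreement at most $D$.

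We find the stationary points one coordinate at a time. Suppose that $t_1,\dots,t_{j-1}\in\{0,\pm2\}$. Then $\chi(t_{j-1})\in\{0,1\}$, and

$$R_j^{-1}\partial_jh=\gamma\big(t_j-\chi(t_{j-1})\psi'(t_j)\big)+O(\omega).$$

The error term vanishes unless $a^{-2}-\vartheta\le|t_j|\le1+\vartheta$. On that set the main term is bounded away from zero. For small $\omega$, stationarity therefore means $t_j\in\{0,\pm2\}$ if $\chi(t_{j-1})=1$, and $t_j=0$ otherwise.

The stationary points are thus

$$(\pm2R_1,\dots,\pm2R_j,0,\dots,0),\qquad 0\le j\le r.$$

For $j=r$ the Hessian is $\gamma\mathbf I_n$. For $j<r$ it is diagonal, with one entry $-\gamma$ and all others $\gamma$. The value of $h$ depends only on $j$. The saddles take at most $r$ values, so the depth is at most $r$. ∎

### D. Proof of Lemma 3.4

We compare (1) with a switched linear process and show that the two coincide on a suitable event.

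*Step 1: affine cells.* For $1\le j\le r$, consider the points such that:

- $1+\vartheta\le|t_i|\le3$ for $i<j$;
- $|t_j|<1$, and $|t_j|$ is at distance at least $\vartheta$ from the breakpoints;
- $|t_i|\le a^{-2}-\vartheta$ for $j<i\le r$.

Call each connected component of this set a *cell*. On a cell, $u(t_j)$ is constant, and (10) gives

$$G(\mathbf x)=\big(\mathbf A_j+\omega^2u(t_j)\mathbf E_j\big)\mathbf x+2\alpha\gamma\sum_{i<j}\operatorname{sign}(x_i)R_i\mathbf e_i.\tag{15}$$

Here $\mathbf A_j$ is diagonal, with $a$ in position $j$ and $c$ elsewhere. Also $\mathbf E_j=\mathbf e_j\mathbf e_{j+1}^\top+\mathbf e_{j+1}\mathbf e_j^\top$ for $j<r$, and $\mathbf E_r=\mathbf 0$.

The construction rests on the following identity, valid for $j<r$ and all real $s$:

$$\mathbf e_{j+1}^\top\big(\mathbf A_j-\omega^2c\,\mathbf E_j-s\mathbf I\big)\big(\mathbf A_j+\omega^2a\,\mathbf E_j-s\mathbf I\big)\mathbf e_j=-\omega^2(a-c)\,s.\tag{16}$$

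The average evolves with $s=0$, and the component along $\boldsymbol\phi$ evolves with $s=g$. So these two steps transfer disagreement from coordinate $j$ to coordinate $j+1$, but transfer none of the average.

*Step 2: the switched process.* Start from $\mathbf y^0=\mathbf 0$ and $T_0=0$. Each step applies an affine map of the form (15) and adds $-\alpha\bar{\mathbf n}^k$.

Stage $j$ begins at time $T_{j-1}$. For $j<r$, it uses $u=0$ until the first time $S_j\ge T_{j-1}$ at which $|y_j|\ge a^{-2}R_j$. It then takes one step with $u=a$ and one with $u=-c$, and ends at $T_j=S_j+2$. Stage $r$ uses $u=0$ forever. The sign attached to coordinate $i$ in (15) is that of $y_i^{S_i}$.

Let $\mathbf M^k$ be the linear part used at time $k$. Define $\mathbf v^0=\mathbf 0$ and

$$\mathbf v^{k+1}=\big(\hat{\mathbf W}-\mathbf I+\mathbf I_m\otimes\mathbf M^k\big)\mathbf v^k+\tfrac12\alpha D\,\boldsymbol\phi\otimes\mathbf e_1-\alpha\big(\mathbf n^k-\mathbf 1_m\otimes\bar{\mathbf n}^k\big).\tag{17}$$

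Suppose that at every time before $k$, all the points $\mathbf y+\mathbf v_i$ lay in the cell whose map was being used. Then induction gives the exact equality

$$\hat{\mathbf x}^k=\mathbf 1_m\otimes\mathbf y^k+\mathbf v^k.\tag{18}$$

*Step 3: the event.* Define

$$Z_j=y_j^{T_{j-1}}-\alpha\sum_{s\ge0}a^{-s-1}\,\bar n_j^{\,T_{j-1}+s},\qquad Y=\alpha\sum_{s\ge0}b^{-s-1}\Big(\frac D2-\sum_i\phi_i\,n_{i,1}^s\Big).$$

The stopping time $S_j$ depends only on the first $j$ coordinates of the averaged noise. Until $S_j$, coordinate $j+1$ contracts by $c$ and is driven only by its own noise. By (16) with $s=0$, the value $y_{j+1}^{T_j}$ contains no multiple of $y_j^{S_j}$.

Conditionally on $S_j$, both $y_{j+1}^{T_j}$ and $Z_{j+1}$ are therefore centered Gaussians with standard deviations $\Theta(\sigma)$. The same is true of $Z_1$.

For a centered Gaussian $Z$, the variable $\log_a|Z|$ has a unimodal density bounded by $1$. Its density modulo $1$ is thus at most $2$. Put $\vartheta'=\eta/(8r)$, and let $\mathcal E$ be the event that:

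- for each $j<r$, we have $\sigma/\ell\le|Z_j|\le\sigma\ell$, and $\log_a(|Z_j|/R_j)$ is at distance at least $\vartheta'$ from the integers;
- $|y_r^{T_{r-1}}|\le\sigma\ell^{1/4}$;
- $(D+\sigma)/\ell\le|Y|\le(D+\sigma)\ell$.

The variable $Y$ is Gaussian, with mean $\Theta(D)$ and standard deviation $\Theta(\sigma)$. It follows that $\mathbb P[\mathcal E]\ge1-\eta/2-o(1)$.

Fix $\xi>\nu\kappa_\gamma-r$. Take $\xi<0$ if $\nu\kappa_\gamma<r$, and $\xi=\nu\kappa_\gamma-r+\eta/4$ otherwise. Condition on all the noise except the $r$-th coordinate of the averaged noise from time $T_{r-1}$ onwards. This determines $\mathcal E$, and leaves $Z_r$ Gaussian with mean $y_r^{T_{r-1}}$ and standard deviation $\Theta(\sigma)$. On $\mathcal E$, the conditional probability of

$$|Z_r|\le\sigma^{1+\xi}\tag{19}$$

is $1-o(1)$ if $\xi<0$, and $\sigma^{\xi+o(1)}$ if $\xi>0$.

Our event is the intersection of $\mathcal E$, (19), and the noise bound in part 1. By (8), that bound fails with probability smaller than any power of $\sigma$. The event therefore has the claimed probability. All estimates below are uniform on it.

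*Step 4: the average.* During the steps of stage $j$ that use $u=0$, and at times $O(\ell)$,

$$y_j^{T_{j-1}+s}=a^sZ_j+O(\sigma\ell).\tag{20}$$

By induction,

$$a^{T_j}=\sigma^{-j+o(1)}\qquad(j<r).\tag{21}$$

Choose $\vartheta$ so small that any $t>0$ with $\operatorname{dist}(\log_at,\mathbb Z)\ge\vartheta'$ is at distance at least $3\vartheta$ from the breakpoints.

Let $j<r$, and consider the scaled coordinates of $\mathbf y$. From $T_{j-1}$ until just before $S_j$, we have $|t_j|\le a^{-2}-3\vartheta+o(1)$. At times $S_j$, $S_j+1$ and $S_j+2$, the modulus $|t_j|$ equals

$$p+o(1),\qquad ap+o(1),\qquad a^2p+O(\omega^4)+o(1).$$

Here $p\in(a^{-2},a^{-1})$, and $p,ap,a^2p$ are at distance at least $3\vartheta$ from the breakpoints. Afterwards $|t_j|$ moves towards $2$, up to $o(1)$.

Coordinate $t_{j+1}$ is $O(\omega)$ at time $S_j+1$, and returns to $o(1)$ at time $T_j$ by (16). The later coordinates are $o(1)$ throughout stage $j$.

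For small $\omega$ and $\sigma$, the ball of radius $\epsilon_0$ about $\mathbf y^k$ therefore lies in the cell being used, for all $k<T_{r-1}$. The same holds at times $O(\ell)$ in stage $r$, as long as $y_r^k=o(1)$.

*Step 5: the disagreement.* Project (17) on an eigenvector of $\mathbf W$ with eigenvalue $\lambda\le\lambda_2$. Except at $2(r-1)$ steps, the resulting matrix is diagonal with positive entries $\lambda\pm\alpha\gamma$. For $k=O(\ell)$, this component of $\mathbf v^k$ has norm at most

$$C\Delta\ell\,\max\{1,\lambda+\alpha\gamma\}^k.\tag{22}$$

By (21), for $k\le T_{r-1}$,

$$\|\mathbf v^k\|\le\sigma^{\nu-(r-1)/\kappa_\gamma+o(1)}=o(1).\tag{23}$$

Let $\mathbf z^k=\sum_i\phi_i\mathbf v_i^k$. In stage 1, while $u=0$, we have $z_1^k=b^kY+O(\Delta)$. For $j<r$, coordinate $z_{j+1}$ contracts until time $S_j$, so it is $O(\Delta)$ at that time. Identity (16) with $s=g$ then gives

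$$z_{j+1}^{T_j}=-\omega^2(a-c)\,g\,z_j^{S_j}+O(\Delta).$$

During the following steps with $u=0$, at times $O(\ell)$,

$$z_{j+1}^{T_j+s}=b^s\big(z_{j+1}^{T_j}+O(\Delta)\big).$$

By (21), $b^{S_j}=\sigma^{-j/\kappa_\gamma+o(1)}$, so the error terms are negligible. Induction gives $|z_r^k|=\sigma^{\nu+o(1)}b^k$ for $\max\{T_{r-1},\sqrt\ell\}\le k=O(\ell)$.

Let $k^*$ be the first time at which $|z_r^k|\ge\epsilon_0/4$. Then $k^*>T_{r-1}$ and $b^{k^*}=\sigma^{-\nu+o(1)}$, so $k^*\le C\ell$. For $T_{r-1}\le k\le k^*$, equations (19)–(21) give

$$|y_r^k|\le\sigma^{-\nu\kappa_\gamma+r-1+o(1)}\,\sigma^{1+\xi}+O(\sigma\ell)=o(1).$$

By Step 4, equality (18) holds up to and including the first time at which $\|\mathbf v^k\|\ge\epsilon_0/4$. This time is at most $k^*$, which proves part 2.

Finally, suppose that $\lambda_2$ is simple. By (22), the components along all other eigenvectors are $o(1)$ up to time $k^*$. The coordinates $z_j$, $j\ne r$, are $o(1)$ at time $T_{r-1}$ by (23), and they contract afterwards. Since $b<2$, we also have $|z_r^{k^*}|\le\epsilon_0/2$. Hence $\|\mathbf v^k\|\le\epsilon_0$ and (18) holds through time $k^*$. This proves part 3. ∎

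### E. Proof of Proposition 3.1

In this proof, put $a=1+\alpha L$, $b=\lambda_2+\alpha L\ge\lambda_2a$, and $s=\alpha\sigma/\sqrt m$. Run (1) with $f_i=-Lx^2/2$ on all of $\mathbb R$. On the event in the statement, this linear process agrees with the original one through the first time $T$ at which the average has modulus at least $1$.

For the linear process, let $y^k=\bar x^k$ and $z^k=\boldsymbol\phi^\top\hat{\mathbf x}^k/\sqrt m$. These are independent Gaussian autoregressions with factors $a$ and $b$ and innovation variance $s^2$. Moreover, $|z^k|\le\max_i|\hat x_i^k-\bar x^k|$. If $\varsigma_k$ is the standard deviation of $y^k$, then that of $z^k$ is at least $\lambda_2^{k-1}\varsigma_k$.

Let $K$ be the first index with $\varsigma_K\ge4$. Then $\mathbb P[T>K]\le\mathbb P[|y^K|<1]\le1/5$. Kolmogorov's inequality for the martingale $a^{-k}y^k$, applied up to the last index with $\varsigma_k\le1/2$, gives $\mathbb P[\varsigma_T\le1/2]\le1/4$.

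Outside these two events, independence gives $\mathbb P[\,|z^T|\le\epsilon\mid y\,]\le2\epsilon\lambda_2^{-(K-1)}$. Therefore

$$\tfrac34\le\tfrac15+\tfrac14+2\epsilon\lambda_2^{-(K-1)}.$$

So $\lambda_2^{K-1}\le8\epsilon<1$, and in particular $K\ge2$. Since $4>\varsigma_{K-1}\ge sa^{K-2}$ and $a\le2$,

$$s\le8a^{-(K-1)}\le8(8\epsilon)^{\ln a/\ln(1/\lambda_2)}.\qquad∎$$

## V. Numerical Examples

The numbers in this section are evaluations of the bounds, not simulations.

### A. Two Agents

Let $w_{12}=0.05$, so that $\lambda_2=\lambda_{\min}(\mathbf W)=0.9$. Condition (2) requires $\alpha L<0.1$. The table gives the largest saddle depth for which identical agents are guaranteed to succeed as $\sigma\to0$.

| $\alpha L$ | 0.12 | 0.15 | 0.20 | 0.50 | 0.90 |
|---|---|---|---|---|---|
| $\kappa$ | 5.72 | 2.86 | 1.91 | 1.21 | 1.09 |
| Largest safe depth | 5 | 2 | 1 | 1 | 1 |

With one more saddle, Theorem 3.2 gives an objective on which the two agents stay apart for an exponentially long time.

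### B. A Ring

Consider a ring of $20$ agents with self-weights $3/4$ and edge weights $1/8$, so that $1-\lambda_2\approx0.0122$. Take $\alpha L=1/2$ and $\epsilon=1/80$. The exponent in Proposition 3.1 is about $32.9$. Leaving a single saddle in consensus, with probability at least $3/4$, then requires $\alpha\sigma<10^{-31}$.

## VI. Conclusions and Discussion

For nearly identical agents, the step-size condition behind the guarantees of [1] can be relaxed by an amount that the saddle depth determines. Beyond the spectral gap, the worst-case failure probability is $\min\{1,(D+\sigma)^\kappa\sigma^{-r}\}$ at the level of exponents. The noise creates disagreement, but it also shortens the time during which disagreement grows. Under (4), the two effects balance at $\sigma=D$.

The two theorems are asymptotic, and their constants depend on the objective and the network. The example is a worst-case construction: it depends on $\alpha$, starts at a saddle, and uses an exact cancellation. Long-lasting separation is proved only for two-block networks; on other networks we prove that consensus is lost at some time. For identical agents with equality in (4), the exponent is zero, but we have not determined whether the failure probability must tend to zero.
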